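# Sign preservation by orthogonal greedy algorithms beyond mutual incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Soussen, Idier and Djermoune proved that, on non-negative $K$-sparse representations, Orthogonal Matching Pursuit (OMP) and Orthogonal Least Squares (OLS) keep all their coefficients positive when the mutual coherence satisfies $\mu<\frac1{2K-1}$. Their non-negative versions then recover the support in $K$ steps. We remove the coherence assumption: in any dictionary, uniform support recovery of non-negative representations implies sign preservation, at the same noise level. This yields both properties under the sharp restricted isometry condition $\delta_{K+1}<1/\sqrt K$ ($K\ge4$), answering an open question. It also yields a sharp signed coherence condition, which reads $\mu<1/K$ for non-negative dictionaries. For Gaussian dictionaries with $n$ atoms, we prove that signs are preserved with $O(K\log n)$ noisy measurements, whereas mutual incoherence requires an order of $K^2\log n$. Finally, we settle a second open question: Tropp's exact recovery condition does not guarantee the success of the non-negative algorithms when $K\ge3$.

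*Keywords:* Orthogonal Matching Pursuit; Orthogonal Least Squares; Non-Negativity; Sign Preservation; Restricted Isometry; Random Dictionaries.

## 1. Introduction

OMP [12] and OLS [4] build a sparse approximation one atom at a time, and refit all coefficients by least squares after each selection. Following [11], we write Oxx for either of them. When the unknown coefficients are non-negative, one may use instead NNOMP [2], NNOLS or Suboptimal NNOLS (SNNOLS) [17]. These algorithms rely on non-negative least squares (NNLS) and compare signed correlations. The classical analyses of Oxx only control absolute correlations, so they do not apply directly.

Recovery by NNOMP under the Mutual Incoherence Property (MIP) $\mu<\frac1{2K-1}$ was stated in [2]. Ramamurthy *et al.* [13] gave a noiseless MIP analysis of an OMP variant with partial sign constraints. Nguyen *et al.* [11] treated all three non-negative algorithms with bounded noise, by discovering that the iterates of Oxx stay positive under the MIP. To our knowledge, theirs is the strongest sign preservation theorem available.

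Support recovery by Oxx is known in much broader settings. These include the exact recovery condition (ERC) [15, 14], the restricted isometry property (RIP) [10], and random dictionaries with $O(K\log n)$ rows [16, 7, 9]. Two questions were therefore left open in [11, §5.2]. Are signs preserved when $\delta_{K+1}<1/\sqrt K$? Does the ERC ensure recovery by the non-negative algorithms? The simulations of [11, §4.1.2] also show, without a theoretical explanation, that recovery and sign preservation occur at nearly the same rates in Gaussian dictionaries.

Our first contribution is to prove that sign preservation is a consequence of uniform recovery. Uniform $K$-step guarantees for Oxx thus pass to the non-negative algorithms without loss, and the first question has a positive answer. We use this principle to replace the MIP by a sharp signed coherence condition. For non-negative dictionaries, it nearly doubles the admissible sparsity and covers cases where the ERC fails.

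Our second contribution concerns Gaussian dictionaries. For any fixed non-negative signal, we prove sign preservation with a number of measurements that is linear in $K$, up to a logarithm.

Section 2 fixes the notations and recalls known results. Section 3 states the theorems and gives the main proofs, with technical steps deferred to the Appendix. Section 4 presents examples that establish sharpness and answer the second question negatively. Section 5 discusses the scope of the results.

## 2. Notations and background

### 2.1. Notations

The dictionary $A\in\mathbb R^{m\times n}$ has atoms $a_i$. They have unit norm, except in the Gaussian setting of Theorem 3.3. The data are
$$y=Ax^*+\xi ,$$
where $x^*\ge0$ has support $S^*$ of size $K<n$, and smallest nonzero entry $x_{\min}$. Atoms in $S^*$ are called true, and the others wrong. Vector inequalities are entrywise, $\|\cdot\|$ is the Euclidean norm, and $e_i$ are the canonical vectors.

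The mutual coherence is $\mu(A)=\max_{i\ne j}|a_i^ta_j|$. The constant $\delta_k$ is the least $\delta$ such that the Gram matrix of any $k$ atoms has its spectrum in $[1-\delta,1+\delta]$.

Let $P_Q$ be the orthogonal projection onto $\mathrm{span}(A_Q)$ and $P_Q^\perp=I-P_Q$. Set $\tilde a_i^Q=P_Q^\perp a_i$ and $\tilde b_i^Q=\tilde a_i^Q/\|\tilde a_i^Q\|$, with $0/0=0$. The *score* of atom $i$ is
$$s_i^Q(y)=y^t\tilde c_i^Q,\qquad \tilde c_i^Q=\tilde a_i^Q\ \text{(OMP case)},\qquad \tilde c_i^Q=\tilde b_i^Q\ \text{(OLS case)}.$$
It is linear in $y$ and vanishes on $\mathrm{span}(A_Q)$.

### 2.2. OMP, OLS and their one-sided forms

A *run* on $y$ is a sequence of indices such that
$$\ell_k\in\arg\max_{i\notin S_{k-1}}\varphi\big(s_i^{S_{k-1}}(y)\big),\qquad S_k=\{\ell_1,\dots,\ell_k\},\quad S_0=\emptyset .$$
The choice $\varphi(t)=|t|$ gives Oxx. The choice $\varphi(t)=t_+=\max(t,0)$ gives auxiliary one-sided algorithms, denoted Oxx$^+$. There are thus four *rules*.

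A rule *recovers* $S$ from $y$ if every run of length $|S|$ selects $S$, however ties are broken. It *preserves signs* if, along every run, $A_{S_k}$ has full column rank and $A_{S_k}^\dagger y>0$ for $k=1,\dots,K$. The coefficient of a newly selected atom $\ell$ is $y^t\tilde a_\ell^{S_{k-1}}/\|\tilde a_\ell^{S_{k-1}}\|^2$, so it has the sign of its score.

### 2.3. Non-negative setting

Let $Q$ be the current support and $r$ the NNLS residual. NNOMP selects a maximizer of $r^ta_i$, and SNNOLS a maximizer of $r^t\tilde b_i^Q$. NNOLS selects a minimizer of $\min_{z\ge0}\|y-A_{Q\cup\{i\}}z\|$. The first two stop early if the maximum is not positive, and the third if the error cannot decrease.

### 2.4. Known results

The theorem that we improve is the following.

**Theorem 2.1** [11, Th. 3.1]. *If $\mu(A)<\frac1{2K-1}$ and $\|\xi\|<\frac12(1-(2K-1)\mu(A))\,x_{\min}$, then Oxx recovers $S^*$ and preserves signs.*

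The ERC for a support $S$ requires that $A_S$ have full column rank and that $\max_{j\notin S}\|A_S^\dagger a_j\|_1<1$.

**Lemma 2.1** [15, Th. 3.1], [14, Th. 2]. *Under the ERC for $S$, and for $y\in\mathrm{span}(A_S)$, Oxx selects only atoms of $S$ as long as the residual is nonzero.*

## 3. Exact recovery and sign preservation

### 3.1. Main results

**Theorem 3.1** (recovery implies sign preservation). *Fix one of the four rules, and assume the following.*

- *(H1) Within the subdictionary $A_{S^*}$, the rule recovers the support of every noiseless non-negative representation with fewer than $K$ atoms.*
- *(H2) The rule recovers $S^*$ from $Ax^*+t\xi$ for every $t\in[0,1]$.*

*Then the rule preserves signs on $y=Ax^*+\xi$.*

Both hypotheses follow from any guarantee of recovery for all non-negative vectors of sparsity at most $K$ under a norm bound on the noise. The next lemma, a version of [11, Lemma 3.1] that allows ties, makes the link with the non-negative algorithms.

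**Lemma 3.1.** *If a rule preserves signs on $y$, its runs of length $K$ and their iterates are those of NNOMP in the OMP case. They are those of both SNNOLS and NNOLS in the OLS case.*

*Proof.* Suppose that a common support $Q$ has been reached. Its least squares solution is positive, so it is also the NNLS solution. Let $r$ be the residual. Every maximizer of $\varphi(s_i^Q(y))$ has a positive score. Hence these are exactly the maximizers of $s_i^Q(y)$, which settles NNOMP and SNNOLS.

In the OLS case, relaxing the constraints on $Q$ gives
$$\min_{z\ge0}\|y-A_{Q\cup\{i\}}z\|^2\ \ge\ \|r\|^2-\big(s_i^Q(y)\big)_+^2 .$$
Equality holds at each maximizer of the score, because its least squares solution is positive. So NNOLS has the same choices. No early stop occurs. ∎

**Corollary 3.1** (restricted isometry). *Let $K\ge4$, $\delta=\delta_{K+1}<1/\sqrt K$, and*
$$\|\xi\|<\tfrac1{\sqrt2}(1-\delta)(1-\sqrt K\delta)\,x_{\min}.$$
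*Then Oxx recovers $S^*$ and preserves signs. NNOMP, SNNOLS and NNOLS recover $S^*$ in $K$ steps.*

*Proof.* See Appendix 6.1. ∎

**Theorem 3.2** (signed coherence). *Let $\mu_+,\mu_-\ge0$ satisfy $-\mu_-\le a_i^ta_j\le\mu_+$ for all $i\ne j$. Assume that*
$$\Delta:=1-K\mu_+-(K-1)\mu_->0,\qquad \|\xi\|<\tfrac12\Delta\,x_{\min}.\tag{1}$$
*Then Oxx$^+$ recovers $S^*$ and preserves signs, so NNOMP, SNNOLS and NNOLS recover $S^*$ in $K$ steps. If $\mu_-\le\mu_+$, then Oxx also recovers $S^*$ and preserves signs.*

*Proof.* See Appendix 6.2. ∎

Theorem 2.1 is the special case $\mu_+=\mu_-=\mu(A)$. If $A$ has non-negative entries, we may take $\mu_-=0$. The factor $2K-1$ is then replaced by $K$ in both assumptions of Theorem 2.1.

**Theorem 3.3** (Gaussian dictionaries). *Let $A$ have independent $\mathcal N(0,1/m)$ entries. Let $\xi\sim\mathcal N(0,\sigma^2I/m)$ be independent of $A$, with $\sigma\ge0$. Fix $x^*\ge0$ and set $\kappa=K+\sigma^2/x_{\min}^2$. There is an absolute constant $c>0$ such that, with probability at least*
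$$1-5K^2e^{-cm/\kappa}-2K(n-K)e^{-m/(3\kappa)},$$
*Oxx recovers $S^*$ and preserves signs, and thus coincides with its non-negative versions. Moreover, for every $n$, the probability that Oxx recovers $S^*$ without preserving signs is at most $5K^2e^{-cm/\kappa}$.*

Thus $m=O(K\log n)$ measurements suffice, whatever the dynamic range of $x^*$, even when $\mathbb E\|\xi\|^2$ is of order $Kx_{\min}^2$. In comparison, the coherence of such a dictionary is of order $\sqrt{\log(n)/m}$. Theorem 2.1 therefore requires $m$ of order $K^2\log n$, together with $\|\xi\|<x_{\min}/2$.

### 3.2. Proof of Theorem 3.1

We first turn (H1) into a comparison of scores. We then treat the final coefficients, the new coefficients and the updated coefficients in turn. The use of two magnitude scales to reach a prescribed support goes back to [14].

**Lemma 3.2.** *Assume (H1). Let $Q$, $R\neq\emptyset$ and $\{j\}$ be disjoint subsets of $S^*$, and let $v=A_Rz$ with $z>0$. Then*
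$$\varphi(s_j^Q(v))<\max_{i\in R}\varphi(s_i^Q(v)).\tag{2}$$
*In particular, for distinct $i,\ell\in S^*\setminus Q$,*
$$\varphi(s_i^Q(a_\ell))<s_\ell^Q(a_\ell).\tag{3}$$

*Proof.* Work within $A_{S^*}$ and let $y_\varepsilon=A_Q\mathbf 1+\varepsilon v$. There are finitely many sequences of length $|Q|$, so one of them is a run on $y_\varepsilon$ for arbitrarily small $\varepsilon>0$. Runs are defined by non-strict inequalities, so this sequence is also a run on $y_0$. By (H1), it selects $Q$.

Fix such an $\varepsilon$. By (H1) applied to $y_\varepsilon$, all maximizers at the next iteration lie in $R$. Since $s_i^Q(y_\varepsilon)=\varepsilon s_i^Q(v)$ for all $i$, this proves (2). Taking $R=\{\ell\}$ gives (3). ∎

**Lemma 3.3** (final coefficients). *Under (H1) and (H2), $A_{S^*}$ has full column rank and $A_{S^*}^\dagger y>0$.*

*Proof.* Let $y_t=Ax^*+t\xi$. A wrong atom exists and is not a maximizer during the first $K$ iterations on $y_t$. Hence every selected score is nonzero. The selected projected atoms are then nonzero, which gives full rank.

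Set $z(t)=A_{S^*}^\dagger y_t$. For $Q\subset S^*$ and $i\in S^*$, we have $\tilde c_i^Q\in\mathrm{span}(A_{S^*})$, so
$$s_i^Q(y_t)=s_i^Q(A_{S^*}z(t)).\tag{4}$$
Suppose that $z(1)$ is not positive. Since $z(0)>0$, some $t\in(0,1]$ gives $z(t)\ge0$ with support $U\subsetneq S^*$. By (H2) and (4), a run of length $K$ on $y_t$ is a run on $A_{S^*}z(t)$ within $A_{S^*}$. By (H1), it first selects $U$. All true scores then vanish by (4), a contradiction. ∎

**Lemma 3.4** (new coefficients). *Assume (H1) and that $A_{S^*}$ has full column rank. Let $Q$ and $R\ne\emptyset$ be disjoint subsets of $S^*$, and let $v=A_Rz$ with $z>0$. Every maximizer $\ell$ of $\varphi(s_i^Q(v))$ over $i\in R$ satisfies $s_\ell^Q(v)>0$.*

*Proof.* We omit the superscript $Q$. Since $\sum_{i\in R}z_i\tilde a_i^tv=\|P_Q^\perp v\|^2>0$, some score is positive. This settles the case $\varphi(t)=t_+$ and the case $|R|=1$.

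For $\varphi(t)=|t|$, we use induction on $|R|$. Write $v=v'+z_\ell a_\ell$, and let $i$ maximize $|s_i(v')|$ over $R\setminus\{\ell\}$. The induction hypothesis and (2) give $s_i(v')>|s_\ell(v')|$. By (3), $s_\ell(a_\ell)>|s_i(a_\ell)|$. Adding two scores, as in [11, §6.4], we get
$$s_i(v)+s_\ell(v)=\big[s_i(v')+s_\ell(v')\big]+z_\ell\big[s_i(a_\ell)+s_\ell(a_\ell)\big]>0 .$$
Thus $|s_\ell(v)|\ge s_i(v)>-s_\ell(v)$, which forces $s_\ell(v)>0$. ∎

*End of the proof of Theorem 3.1.* By Lemmas 3.3 and 3.4 and by (4), every selected score along a run on $y$ is positive. Fix $k\le K$ and let $\hat x=A_{S_k}^\dagger y$. We prove that $\hat x_{\ell_j}>0$ by descending induction on $j$. The case $j=k$ is that of the new coefficient.

For $j<k$, put $Q=S_{j-1}$, $\ell=\ell_j$, $R=S_k\setminus S_j$ and $v=A_R\hat x_R$. By induction, $\hat x_R>0$. Lemmas 3.2 and 3.4 provide $i\in R$ with $s_i^Q(v)>s_\ell^Q(v)$. The atoms of $S_k$ have the same scores $s^Q$ for $y$ and for $v+\hat x_\ell a_\ell$. As $\ell$ was selected with a positive score,
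$$0\le s_\ell^Q(y)-s_i^Q(y)=\hat x_\ell\big[s_\ell^Q(a_\ell)-s_i^Q(a_\ell)\big]-\big[s_i^Q(v)-s_\ell^Q(v)\big].$$
Both brackets are positive, the first by (3). Hence $\hat x_\ell>0$. ∎

### 3.3. Proof of Theorem 3.3

We regard the noise as an extra atom that cannot be selected. Write $\xi=\sigma a_0$ with $a_0\sim\mathcal N(0,I/m)$, and set $x_0^*=\sigma$ and $\Omega=S^*\cup\{0\}$.

In this proof and in Appendices 6.3–6.5, $\delta=10^{-3}$. Let $\mathcal G$ be the event that $A_\Omega^tA_\Omega$ has its spectrum in $[1-\delta,1+\delta]$. For $m>K$, the singular values of $A_\Omega$ lie within $\sqrt{(K+1)/m}+t$ of $1$ with probability at least $1-2e^{-mt^2/2}$ [5, Th. II.13]. So there are absolute constants $C_0,c_0>0$ such that $m\ge C_0K$ implies
$$K+2\le\delta m,\qquad \Pr(\mathcal G^c)\le2e^{-c_0m}.$$
We assume $m\ge C_0K$, since the theorem is otherwise vacuous for $c\le1/C_0$.

For $Q\subsetneq S^*$ and $R=\Omega\setminus Q$, define
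$$W^Q=A_R^tP_Q^\perp A_R,\qquad h^Q=W^Qx_R^*=A_R^tP_Q^\perp y,\qquad M_Q=\max_{i\in S^*\setminus Q}x_i^*.$$
Then $\|x_R^*\|^2\le\kappa M_Q^2$. The scores of true atoms are $h_i^Q/\sqrt{N_i^Q}$, with $N_i^Q=1$ for OMP and $N_i^Q=W_{ii}^Q$ for OLS. On $\mathcal G$, the Schur complement $W^Q$ has its spectrum in $[1-\delta,1+\delta]$, so
$$\|h^Q-x_R^*\|\le\delta\|x_R^*\|.\tag{5}$$

As in [16], we study a run restricted to the true atoms. From now on, $(\ell_k)$ and $(S_k)$ refer to the *reference run*, which selects the remaining true atom of largest signed score. Ties have probability zero. Indeed, a tie implies a polynomial equation in $A_\Omega$ that fails for orthogonal columns of generic lengths.

For $0\le k<K$, let $\mathcal T_k$ be the event
$$|h_i^{S_k}-x_i^*|\le M_{S_k}/10\quad\text{for all } i\in S^*\setminus S_k,$$
and let $\mathcal T=\bigcap_k\mathcal T_k$. On $\mathcal G\cap\mathcal T_k$, with $M=M_{S_k}$,
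$$0.89M\le s_{\ell_{k+1}}^{S_k}(y)\le1.11M,\qquad \min_{i\in S^*\setminus S_k}s_i^{S_k}(y)\ge-0.11M.\tag{6}$$

**Lemma 3.5** (correlations). *$\Pr(\mathcal G\setminus\mathcal T)\le2K^2e^{-m/(500\kappa)}$.*

*Proof.* See Appendix 6.4. ∎

**Lemma 3.6** (updated coefficients). *The probability that $\mathcal G\cap\mathcal T$ holds and some $A_{S_k}^\dagger y$ is not positive is at most $K^2e^{-m/(10^4\kappa)}$.*

*Proof.* See Appendix 6.5. ∎

By (6), on $\mathcal G\cap\mathcal T$ the reference run is the unique run of Oxx within $A_{S^*}$. The two lemmas show that Oxx restricted to $A_{S^*}$ preserves signs, except with probability $5K^2e^{-cm/\kappa}$. This proves the last assertion of the theorem.

Now condition on $A_\Omega$, which determines the reference run and its residuals $r_k=P_{S_k}^\perp y$. For a wrong atom $j$,
$$\Pr\big(|s_j^{S_k}(y)|\ge t\|r_k\|\big)\le2e^{-(m-k)t^2/2}.$$
For OMP this follows from the Gaussian tail bound. For OLS it is the bound on spherical caps [1, Lemma 2.2], since $\tilde b_j^{S_k}$ is uniform on the unit sphere of a space of dimension $m-k$.

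On $\mathcal G$, we have $\|r_k\|^2\le(1+\delta)\kappa M_{S_k}^2$. Thus $|s_j^{S_k}(y)|\ge0.89M_{S_k}$ has conditional probability at most $2e^{-m/(3\kappa)}$. In view of (6), a union bound over $j$ and $k$ completes the proof. ∎

## 4. Examples

### 4.1. Sharpness of the deterministic conditions

Let $K|\beta|=1-(K-1)\mu_-$, and consider $K+1$ atoms with Gram matrix
$$\begin{pmatrix}(1+\mu_-)I_K-\mu_-\mathbf 1\mathbf 1^t&\beta\mathbf 1\\ \beta\mathbf 1^t&1\end{pmatrix}.$$
This matrix is positive semidefinite. Indeed, on the span of $(\mathbf 1,0)$ and $e_{K+1}$ it has positive trace and determinant $K|\beta|(1-|\beta|)\ge0$. Its other eigenvalues equal $1+\mu_-$.

For $y=a_1+\dots+a_K$, the initial scores are $K|\beta|$ for the true atoms and $K\beta$ for the wrong one. Three choices are of interest.

- With $\beta=\mu_+$, we have $\Delta=0$ and none of the algorithms is guaranteed to select a true atom first. So the condition $\Delta>0$ is sharp along its whole boundary.
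- With $\beta=-\mu_-=-\frac1{2K-1}$, Oxx may fail although one can take $\mu_+=0$. So the assumption $\mu_-\le\mu_+$ cannot be dropped for Oxx.
- With $\mu_-=0$ and $\beta=1/K$, we obtain the example of [10], for which $\delta_{K+1}=1/\sqrt K$. So the threshold of Corollary 3.1 is also sharp for the non-negative algorithms.

### 4.2. Theorem 3.2 does not imply the ERC

Take $K=4$ and five atoms. Let $a_i^ta_j=0.24$ for $i\le3<j$, and let the other pairs be orthogonal. The smallest eigenvalue of the Gram matrix is $1-0.24\sqrt6>0$. Theorem 3.2 applies with $\mu_+=0.24$ and $\mu_-=0$.

However, the signed representation $y=a_1+a_2+a_3-1.25a_4$ has initial scores $(0.7,\,0.7,\,0.7,\,-0.53,\,0.72)$. Oxx selects the wrong atom, so the ERC fails for $\{1,2,3,4\}$.

### 4.3. The ERC does not ensure non-negative recovery

Ramamurthy *et al.* [13, Lemma 3.4] noted that the ERC suffices for their algorithm provided the largest true correlation in modulus is positive. Nguyen *et al.* [11, Prop. 5.1] showed that signs may be lost under the ERC, and left the recovery question open.

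**Proposition 4.1.** *Let $\xi=0$.*

*(i) For every $K\ge3$ and $\theta\in(0,1)$, there exist $A$ and $x^*\ge0$ such that the ERC holds with $\max_{j\notin S^*}\|A_{S^*}^\dagger a_j\|_1=\theta$, and NNOMP, SNNOLS and NNOLS all select a wrong atom first.*

*(ii) If the ERC holds for $S^*$ and $\|A_{S^*\setminus\{i\}}^\dagger a_i\|_1<1$ for all $i\in S^*$, then Oxx preserves signs and the three algorithms recover $S^*$. For $K\le2$, the ERC alone suffices.*

*Proof.* (i) Let $\varepsilon=\theta/2$. In $\mathbb R^{K+1}$, take $a_i=e_i$ for $4\le i\le K$, and
$$a_{1},a_2=\varepsilon e_1\pm\sqrt{1-\varepsilon^2}\,e_2,\qquad a_3=\frac{e_3-e_1}{\sqrt2},\qquad a_{K+1}=-\theta a_3+\sqrt{1-\theta^2}\,e_{K+1}.$$
The ERC constant of $S^*=\{1,\dots,K\}$ is $\theta$. Let $y=(a_1+a_2)/(2\varepsilon)+t\sum_{i=3}^Ka_i$. As $t\downarrow0$, $y$ tends to $e_1$. The largest true correlation tends to $\theta/2$, and the wrong one to $\theta/\sqrt2$. All three algorithms start by maximizing $a_i^ty$, so they select $a_{K+1}$ for small $t>0$.

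(ii) Lemma 2.1 gives (H2). Applied within $A_{S^*}$ to each support $S^*\setminus\{i\}$, it gives (H1). For $K=2$, the extra condition is $|a_1^ta_2|<1$, which follows from full rank. For $K=1$ it is empty. ∎

## 5. Discussion and conclusion

### 5.1. Contributions and links with earlier analyses

The obstacle to an RIP analysis identified in [11] was the need for lower bounds on signed correlations. Theorem 3.1 avoids such bounds. A true atom is a wrong atom for the representation from which it has been removed, so recovery of sparser representations already supplies the necessary comparisons. Future improvements of uniform $K$-step guarantees for Oxx will therefore apply to the non-negative algorithms as well.

Theorem 3.3 gives a theoretical counterpart to the simulations of [11]. Once $m$ exceeds a constant multiple of $\kappa\log K$, recovery without sign preservation is unlikely, however many atoms the dictionary has. The order $\kappa\log n$ was known for support recovery by OMP [16, 9]. What is new is the positivity of all intermediate iterates.

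### 5.2. Limitations

The coherence and isometry thresholds are sharp, but we do not claim that the accompanying noise constants are. The constant $c$ in Theorem 3.3 is very small, so the theorem identifies a scaling and does not locate the empirical phase transition. As in [16], the Gaussian atoms are not renormalized. This has no effect on OLS, but our proof does not cover OMP with renormalized atoms.

## 6. Appendix

### 6.1. Proof of Corollary 3.1

By Theorem 3.1 and Lemma 3.1, it suffices to prove recovery for every $x\ge0$ with support $S$ of size at most $K$, under the stated noise bound. The noiseless threshold is due to Kim *et al.* [10]. We include a short proof with noise, in the style of [3].

Let $j\notin S$ and $w=A_S^\dagger a_j$. We claim that
$$\|w\|\le\delta,\qquad\|P_Sa_j\|\le\delta.\tag{7}$$
Assume $\omega=\|w\|>0$ and let $\alpha=\|A_Sw\|^2/\omega^2$, so that $\|P_Sa_j\|^2=\alpha\omega^2$. The Gram matrix of $A_Sw/\omega$ and $a_j$ is
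$$\begin{pmatrix}\alpha&\alpha\omega\\ \alpha\omega&1\end{pmatrix},$$
and its spectrum lies in $[1-\delta,1+\delta]$. Hence $\alpha\omega\le\delta$, which gives (7) if $\alpha\ge1$. If $\alpha<1$, the lower spectral bound gives
$$\alpha^2\omega^2\le\delta(\alpha-1+\delta)\le\delta^2\alpha^2 .$$
The last inequality follows from $(1-\alpha)(1-\delta-\delta\alpha)\ge0$, which holds as $\delta\le1/2$. So (7) holds in this case too.

Let $Q\subsetneq S$, $R=S\setminus Q$ and $\theta=\sqrt K\delta<1$. Projecting $a_j=A_Sw+P_S^\perp a_j$ gives
$$\tilde c_j^Q=\sum_{i\in R}w_i'\tilde c_i^Q+P_S^\perp\tilde c_j^Q .$$
For OMP, or if $Q=\emptyset$, we have $w'=w_R$ and $\|w'\|_1\le\theta$. Otherwise $w_i'=w_i\|\tilde a_i^Q\|/\|\tilde a_j^Q\|$. In that case $|R|\le K-1$ and $\|\tilde a_j^Q\|^2\ge1-\delta^2\ge(K-1)/K$, so again $\|w'\|_1\le\theta$. With $s=\max_{i\in R}|s_i^Q(y)|$, we obtain
$$|s_j^Q(y)|\le\theta s+\|P_S^\perp\xi\|.$$
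On the other hand,
$$(1-\delta)x_{\min}\|x_R\|_1\le\|P_Q^\perp Ax\|^2\le\|x_R\|_1\max_{i\in R}(\tilde a_i^Q)^tAx .$$
Normalization can only increase a positive score, so $s\ge(1-\delta)x_{\min}-\|P_S\xi\|$. Since $\|P_S\xi\|+\|P_S^\perp\xi\|\le\sqrt2\|\xi\|$, the noise bound gives $(1-\theta)s>\|P_S^\perp\xi\|$. Thus $|s_j^Q(y)|<s$. ∎

### 6.2. Proof of Theorem 3.2

Since $\Delta$ does not decrease when $K$ decreases, it suffices to prove recovery under (1). Theorem 3.1 and Lemma 3.1 then apply. When $\varphi(t)=|t|$, we assume $\mu_-\le\mu_+$.

*OMP case.* As in [6], we examine the largest coefficient of the residual. The additional step is to bound its negative coefficients by orthogonality.

For $Q\subsetneq S^*$, write $P_Q^\perp Ax^*=\sum_{l\in S^*}d_la_l$, with $d_l=x_l^*$ for $l\notin Q$. Let $h_j=a_j^tP_Q^\perp Ax^*$. Let $k_+$ and $k_-$ count the positive and negative $d_l$. Choose $i$ with $d_i=M:=\max_ld_l\ge x_{\min}$, and define $\theta$ by $\theta M=\max_l(-d_l)_+$.

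If $k_-\ge1$, the most negative $d_l$ has $l\in Q$, so
$$0=h_l\le M\big(-\theta+k_+\mu_++(k_--1)\theta\mu_-\big).$$
As $1-(k_--1)\mu_->K\mu_+$, this yields $\theta\le k_+/K$. The same bound is trivial if $k_-=0$. Hence $\theta\le1$ and $\theta k_-\le k_+$.

Set $U=k_+\mu_++\theta k_-\mu_-$. For a wrong atom $j$,
$$-M(k_+\mu_-+\theta k_-\mu_+)\le h_j\le MU.$$
If $\mu_-\le\mu_+$, the lower bound is at least $-MU$, because $(k_+-\theta k_-)(\mu_+-\mu_-)\ge0$. So $\varphi(h_j)\le MU$ for both choices of $\varphi$. Moreover, since $k_++\theta k_-\le K$,
$$h_i\ge M\big(1-(k_+-1)\mu_--\theta k_-\mu_+\big)\ge M(U+\Delta).$$
In particular $h_i>0$, so $i\notin Q$. The noise changes each score by at most $\|\xi\|<\Delta M/2$. No wrong atom can therefore be selected.

*OLS case.* We use induction on $K$, following the coherence of the projected dictionary as in [8]. The first iteration is that of the OMP case, so it selects some $\ell\in S^*$. For $K\ge2$, the remaining iterations form a run on $P_{\{\ell\}}^\perp y$ in the dictionary $(\tilde b_i^{\{\ell\}})_{i\ne\ell}$.

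Let $\bar\mu=\max(\mu_+,\mu_-)$, so that $(K-1)\bar\mu<1$. With $g_i=a_i^ta_\ell$, the new inner products are
$$\frac{a_i^ta_j-g_ig_j}{\sqrt{(1-g_i^2)(1-g_j^2)}}.$$
Since $-\mu_+\mu_-\le g_ig_j\le\bar\mu^2$, they lie in $[-\mu_-',\mu_+']$, where
$$\mu_+'=\frac{\mu_+(1+\mu_-)}{1-\bar\mu^2},\qquad\mu_-'=\frac{\mu_-+\bar\mu^2}{1-\bar\mu^2}.$$
If $\mu_-\le\mu_+$, then $\mu_+'-\mu_-'=(\mu_+-\mu_-)/(1+\mu_+)\ge0$.

Let $\Delta'=1-(K-1)\mu_+'-(K-2)\mu_-'$. Using $\bar\mu^2+\mu_+\mu_-=\bar\mu(\mu_++\mu_-)$, we find
$$(1-\bar\mu^2)\Delta'=\Delta+(\mu_++\mu_-)\big(1-(K-1)\bar\mu\big)\ge\Delta .$$
The new true coefficients are at least $x_{\min}\sqrt{1-\bar\mu^2}$, and the noise norm has not increased. So (1) holds for the projected problem, with $K-1$ in place of $K$. ∎

### 6.3. Useful lemmas for Gaussian dictionaries

Lemmas 3.5 and 3.6 rest on the following change of variables. Suppose that an injective, volume-preserving map sends a set $B$ into a set $E$, and multiplies a probability density by at least $e^\eta$ at each point of $B$. Then
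$$\Pr(B)\le e^{-\eta}\Pr(E).\tag{8}$$
The events $E$ will specify the beginning of a run. They are disjoint, so we can sum (8) over all selection orders at no cost.

Fix $Q\subsetneq S^*$ and $R=\Omega\setminus Q$. Let $\mathcal F_Q$ be the $\sigma$-field generated by $A_Q$ and $P_QA_R$. For $Q'\subseteq Q$, the scores $s^{Q'}_l(y)$ of atoms $l\in Q\setminus Q'$ are $\mathcal F_Q$-measurable. For $l\in R$, so are
$$h_l^{Q'}-h_l^Q=a_l^t(P_Q-P_{Q'})y,\qquad W_{ll}^{Q'}-W_{ll}^Q=\|(P_Q-P_{Q'})a_l\|^2.\tag{9}$$

The decomposition in the next lemma is a form of the classical Bartlett decomposition of a Wishart matrix.

**Lemma 6.1.** *Write $x=x_R^*$, $h=h^Q$ and $W^Q=V+hh^t/(x^th)$. Then $\mathcal F_Q$, $V$ and $h$ are independent, and $h$ has a density $f$ with the following properties.*

*(a) If $\|h-x\|\le2\delta\|x\|$, then $\nabla\log f(h)=\dfrac{m}{x^th}(\gamma x-h)$, where $\gamma=\gamma(h)$ satisfies $|\gamma-1|\le2\delta$.*

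*(b) If $\|h-x\|\le\delta\|x\|$ and $0\le\varepsilon\le\delta$, then $f(h-\varepsilon x)\ge e^{-5\delta m\varepsilon}f(h)$.*

*(c) Under the assumptions of (b), let $x_l\le M\le\|x\|/100$ with $M>0$. Let $h'$ satisfy $h_l'=h_l-\varepsilon x_l$ and $0<x^th'\le x^th$. Replacing $h$ by $h'$ at fixed $V$ lowers $W_{ll}^Q$ by at most $\delta\varepsilon x_l/M$.*

*Proof.* Given $\mathcal F_Q$, the matrix $W^Q$ is distributed as $Z^tZ$, where $Z$ has $d=m-|Q|$ rows and independent $\mathcal N(0,1/m)$ entries.

Let $\chi=\|Zx\|^2/\|x\|^2$ and $u=Zx/\|Zx\|$. Then $m\chi$ is chi-squared with $d$ degrees of freedom. The matrix $Z_\perp=Z(I-xx^t/\|x\|^2)$ is independent of $Zx$, and
$$h=\chi x+\|Zx\|\,Z_\perp^tu,\qquad V=Z_\perp^t(I-uu^t)Z_\perp .$$
Given $Zx$, the vector $Z_\perp^tu$ is a centered Gaussian on $x^\perp$ with variance $1/m$. It is independent of $V$, whose law does not depend on $Zx$. This proves independence. Multiplying the chi-squared and Gaussian densities, and using $d-|R|-1=m-K-2$, we get
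$$f(h)\propto(x^th)^{(m-K-2)/2}\exp\Big(-\frac{m\|h\|^2}{2x^th}\Big)\qquad\text{on }\{x^th>0\}.$$

Differentiation gives the formula in (a), with
$$\gamma-1=-\frac{K+2}{2m}+\frac{h^t(h-x)}{2x^th},\qquad|\gamma-1|\le\frac\delta2+\frac{\delta(1+2\delta)}{1-2\delta}\le2\delta .$$
In the same ball, $x^t\nabla\log f\le m\big(\frac{1+2\delta}{1-2\delta}-1\big)\le5\delta m$, which gives (b).

In (c), the decrease is at most $2\varepsilon x_l|h_l|/(x^th)$. We conclude with $|h_l|\le M+\delta\|x\|$ and $x^th\ge(1-\delta)\|x\|^2$. ∎

**Lemma 6.2.** *Assume $\mathcal G$ and $\mathcal T_0,\dots,\mathcal T_{k-1}$. Let $l\in S^*\setminus S_k$, $M\ge x_l^*$ and $0\le\nu\le\delta$. For each $t<k$, lower $h_l^{S_t}$ by at least $2M\nu$, and replace $W_{ll}^{S_t}$ by a value at least $W_{ll}^{S_t}-\nu$. Then the score of $l$ remains below that of $\ell_{t+1}$.*

*Proof.* For OMP the score does not increase. For OLS, write $h=h_l^{S_t}$, $N=W_{ll}^{S_t}$ and $M'=M_{S_t}$. Let $\tau$ be the score of $\ell_{t+1}$, so that $h<\tau\sqrt N$. By (6), $0.89M'\le\tau\le1.11M'$.

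If $M'\le3M$, then
$$\tau\sqrt{N-\nu}\ge\tau\sqrt N-0.6\tau\nu>h-2M\nu .$$
If $M'>3M$, then $\mathcal T_t$ gives $h\le M+M'/10<0.44M'<\tau\sqrt{N-\nu}$. ∎

### 6.4. Proof of Lemma 3.5

Fix $0\le k<K$, an atom $i\in S^*$, a sign $\rho=\pm1$, and a sequence $\pi$ of $k$ distinct indices in $S^*\setminus\{i\}$. Let $Q$ be the set of these indices and $M=M_Q$. We use the notation of Lemma 6.1, and define two events.

- $B_\pi$: the events $\mathcal G,\mathcal T_0,\dots,\mathcal T_{k-1}$ hold, the reference run begins with $\pi$, and $\rho(h_i-x_i)>M/10$.
- $E_\pi$: the run on the same $y$ that maximizes the signed score over $S^*\setminus\{i\}$ begins with $\pi$, without ties.

The events $E_\pi$ are disjoint as $\pi$ varies. On $B_\pi$, (5) gives $\|x\|>100M$.

Condition on $\mathcal F_Q$ and $V$, and consider the translation
$$h\mapsto h'=h-\rho\frac M{20}e_i-\varepsilon x,\qquad\varepsilon=\frac{M^2}{20\|x\|^2}\in\Big[\frac1{20\kappa},\,\delta\Big].$$

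*The translation maps $B_\pi$ into $E_\pi$.* The first displacement moves $h_i$ towards $x_i$, so it preserves (5). Hence $\|h'-x\|\le2\delta\|x\|$ and $x^th'>0$. Since $x_i\le M$, we also have $x^th'\le x^th$.

Consider $l\in S^*\setminus(Q\cup\{i\})$. By (9) and Lemma 6.1(c), its earlier correlations decrease by $\varepsilon x_l$, and its earlier squared projected norms by at most $\delta\varepsilon x_l/M$. Lemma 6.2 applies with $\nu=\varepsilon x_l/(2M)$. The scores of the atoms in $Q$ are unchanged. Thus $E_\pi$ holds after the translation.

*The translation increases the density.* Along the first displacement,
$$\rho(h_i-\gamma x_i)\ge M/20-2\delta M=0.048M,\qquad x^th\le(1+\delta)\|x\|^2.$$
By Lemma 6.1(a), $\log f$ increases by at least $0.047m\varepsilon$. By Lemma 6.1(b), the second displacement lowers it by at most $0.005m\varepsilon$. The net gain is at least $m/(500\kappa)$.

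By (8), $\Pr(B_\pi)\le e^{-m/(500\kappa)}\Pr(E_\pi)$. Considering the first $k$ for which $\mathcal T_k$ fails shows that the events $B_\pi$ cover $\mathcal G\setminus\mathcal T$. We sum over $\pi$, and then over the $2K^2$ choices of $(k,i,\rho)$. ∎

### 6.5. Proof of Lemma 3.6

Suppose that $\mathcal G\cap\mathcal T$ holds and $\hat x=A_{S_k}^\dagger y$ is not positive. Let $j$ be the largest index with $\hat x_{\ell_j}\le0$. By (6), new coefficients are positive, so $j<k$.

Fix such a pair $(j,k)$ and a sequence $\pi$ of $j$ distinct true indices. Let $E_\pi$ be the event that the reference run begins with $\pi$, without ties. Let $B_\pi\subset E_\pi$ be the event that, in addition, the failure just described occurs with this pair $(j,k)$.

*Coordinates.* Let $\ell$ be the last index of $\pi$, and $Q$ the set of the other indices. Put $Q^+=Q\cup\{\ell\}$, $R=\Omega\setminus Q^+$, $x=x_R^*$ and $M=M_Q$. Then $\|x\|^2\le\kappa M^2$. Let $h,V,f$ be given by Lemma 6.1 for $Q^+$, and let $W=W^{Q^+}$. Define
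$$L=\|\tilde a_\ell^Q\|,\qquad u=\tilde a_\ell^Q/L,\qquad g=A_R^tu,\qquad\zeta=u^ty=x_\ell^*L+x^tg .$$
For $l\in R$,
$$h_l^Q=\zeta g_l+h_l,\qquad W_{ll}^Q=g_l^2+W_{ll}.\tag{10}$$

A subscript $\perp$ denotes projection onto $x^\perp$. We condition on $A_{Q^+}$, $P_QA_R$, $x^tg$ and $V$. This fixes $\zeta$, the quantities (9) relative to $Q$, and the scores of the atoms of $Q^+$ during the first $j$ iterations along $\pi$. The remaining variables $g_\perp$ and $h$ are independent, with joint density proportional to $e^{-m\|g_\perp\|^2/2}f(h)$.

Starting from $Q^+$, perform $k-j$ further iterations of the reference rule. Let $w\in\mathbb R^R$ contain the resulting least squares coefficients of these $k-j$ atoms, padded with zeros. These selections and coefficients are those of the problem projected by $P_{Q^+}^\perp$. So $w$ depends only on $W$, hence only on $h$ under our conditioning. In particular, it does not depend on $g_\perp$.

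*Consequences of a failure.* On $B_\pi$, we have $w\ge0$ by the choice of $j$. Also $w^tWw\le x^tWx$, because a least squares fit is an orthogonal projection. Thus
$$\|w\|\le2\|x\|,\qquad w_\perp=w-\theta x\quad\text{with }0\le\theta\le2 .$$
The vector $Lg$ is the off-diagonal part of a column of $W^Q$, and $|L^2-1|\le\delta$. Hence $\|g\|\le2\delta$. Since $h_\ell^Q=L\zeta$, (6) and $\mathcal T_{j-1}$ give
$$0.8M\le\zeta\le1.2M,\qquad|x^tg|=|h_\ell^Q-x_\ell^*L^2|/L\le0.11M.$$
The residual at iteration $k$ is orthogonal to $u$, so $L\hat x_\ell=\zeta-w^tg$. As $\hat x_\ell\le0$,
$$w^tg_\perp=w^tg-\theta\,x^tg\ge\zeta-0.22M\ge M/2.\tag{11}$$
In particular, $M/2\le4\delta\|x\|$, so $\|x\|\ge100M$.

*The map.* Let $\lambda=\delta/(4\kappa M)$ and $\varepsilon=4\lambda M\le\delta$. Consider
$$(g_\perp,h)\mapsto\big(g_\perp-\lambda w_\perp(h),\ h-\varepsilon x\big).$$
It is a shear followed by a translation. It is therefore injective and preserves volume, by Fubini's theorem.

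*It maps $B_\pi$ into $E_\pi$.* For $l\in S^*\setminus Q^+$, set
$$\nu=0.4\lambda(w_l+2x_l)\le1.6\lambda\|x\|\le\delta .$$
By (10), the change in $h_l^Q$ is
$$-\lambda\zeta w_l+\lambda\zeta\theta x_l-\varepsilon x_l\le-0.8\lambda M(w_l+2x_l)=-2M\nu .$$
By (10) and Lemma 6.1(c), $W_{ll}^Q$ decreases by at most
$$4\delta\lambda(w_l+2x_l)+4\delta\lambda x_l\le\nu .$$
By (9), the same changes occur at the earlier iterations. Lemma 6.2 shows that the first $j$ selections are unchanged.

*It increases the density.* By (11) and Lemma 6.1(b), the log-density increases on $B_\pi$ by at least
$$m\lambda\,w^tg_\perp-\tfrac12m\lambda^2\|w\|^2-5\delta m\varepsilon\ \ge\ m\lambda M\Big(\frac12-\frac\delta2-20\delta\Big)\ \ge\ \frac m{10^4\kappa}.$$

By (8), $\Pr(B_\pi)\le e^{-m/(10^4\kappa)}\Pr(E_\pi)$. We sum over $\pi$, and then over the fewer than $K^2$ pairs $(j,k)$. ∎
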